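# Learning Equivalence between Quantum Speedup and Langevin Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum walks speed up search, and momentum speeds up Langevin sampling. This paper shows that the two gains coincide, problem by problem. We consider potentials of regression form whose design matrix carries unknown bits, with a warm start and a randomized observation. For any fixed number of possible decisions, a sample from such a log-concave distribution with condition number $\kappa$ is reproduced, in Le Cam distance, by a quantum walk that makes $O(\sqrt\kappa)$ queries to single bits. Conversely, every $N$-step quantum walk is reproduced by such a sample with $\kappa=O(N^2)$. The constants depend neither on the dimension nor on the amount of data.

It follows that, for every Boolean function $f$, the best accelerated sampling time $\sqrt\kappa$ has the order of the quantum query complexity $Q(f)$. At friction $\gamma$, the least time needed to learn $f$ has order $Q(f)+\gamma Q(f)^2$. This holds for quadratic potentials at every friction and for convex potentials when $\gamma\ge2$. If the noise is removed, so that sampling becomes convex optimization, then $Q(f)$ is replaced by the positive adversary bound and the equivalence fails.

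## 1 Introduction

A square root appears in two separate parts of machine learning. In quantum computation, a quantum walk finds a marked item among $n$ in order $\sqrt n$ steps [19]. In classical computation, underdamped Langevin dynamics samples a log-concave distribution with condition number $\kappa$ in time of order $\sqrt\kappa$, where overdamped dynamics takes time of order $\kappa$ [11].

Wang [22] asked whether quantum speedup and classical acceleration are intrinsically connected, and proposed Le Cam's distance as the means of comparison. That paper treats a two-state walk on the line. It builds a potential from the limit law of the walk and compares the randomized walk with the Langevin dynamics after the latter has reached equilibrium. Such a comparison does not relate the running times of the two processes, so it leaves the question about speed open.

Several earlier results bear on this question.

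- Apers, Sarlette and Ticozzi [5] match the mixing of a quantum walk by a lifted Markov chain. The chain is computed from the evolution of the walk, and so cannot be set up when the data are unknown.
- Grover and Sengupta [13] imitate quantum search by coupled pendulums. Babbush et al. [6] prove that simulating large frictionless harmonic networks is BQP-complete.
- Reichardt's theorem [18, 17] characterizes quantum query complexity by span programs, which can be read as least squares problems.
- Quantum fast-forwarding [4] shortens a reversible Markov chain quadratically. It calls the whole transition kernel, and for Langevin dynamics each such call reads all the data.
- Bravyi et al. [9, 10] give quantum algorithms for classes of noisy nonlinear differential equations by way of the Kolmogorov equation.

Among these, the two-way correspondences for learning problems concern linear systems.

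In this paper the walk and the Langevin dynamics receive the same unknown data, and we compare what each can learn in a given time. Our main result is an equivalence that covers nonlinear dynamics. No convex loss, in any dimension, lets a sample reveal more than a quantum walk of $O(\sqrt\kappa)$ steps, and every quantum walk arises in this way. The key step is a dimension-free estimate of the sensitivity of log-concave Langevin dynamics in the directions in which it cannot move.

Our second result identifies what is learned when the noise is switched off. The answer is Ambainis's positive adversary bound [3, 20]. This quantity was introduced as a lower bound for quantum algorithms, and it can be far from tight for them [15]. We show that it is tight for convex gradient dynamics.

Section 2 describes the two models, states the theorems and discusses their implications. Section 3 gives concluding remarks. All proofs are in the appendix.

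## 2 Main results on quantum walks and Langevin dynamics

Throughout, the unknown parameter is a data string $\theta$ in a known set $\Theta\subset\{-1,1\}^n$, and we put $\theta_0=1$.

### 2.1 Quantum walk

The walk lives in a finite-dimensional Hilbert space $\mathcal H=\bigoplus_{i=0}^n\mathcal H_i$. The data enter through the sign coin $O_\theta$, which multiplies $\mathcal H_i$ by $\theta_i$. After $N$ steps the state is

$$U_NO_\theta\cdots U_1O_\theta\,\psi_0 ,$$

where the unit vector $\psi_0$ and the unitaries $U_l$ do not depend on $\theta$. A fixed projective measurement with $M$ outcomes then yields a statistical experiment indexed by $\Theta$.

A clock register makes the walk time-homogeneous. Extra registers absorb repetitions and classical post-processing. The class therefore contains the coined search walks, and it is exactly the class of $N$-query quantum algorithms.

An experiment *learns* a nonconstant function $f:\Theta\to\{0,1\}$ if some decision rule returns $f(\theta)$ with probability at least $2/3$ for every $\theta$. The least number of steps of a walk that learns $f$ is the quantum query complexity $Q(f)$.

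The positive adversary bound $\mathcal A(f)$, in its minimax form [20], is the least $\mathcal A$ for which there are weights $\alpha_{\theta,i}\ge0$ satisfying

$$\sum_{i=1}^n\alpha_{\theta,i}^2\le1,\qquad \sum_{i:\theta_i\ne\theta_i'}\alpha_{\theta,i}\alpha_{\theta',i}\ge\frac1{\mathcal A}\quad\text{whenever } f(\theta)\ne f(\theta'). \tag{1}$$

Note that $\mathcal A(f)\ge1$.

### 2.2 Langevin dynamics

We use potentials of regression form,

$$\Psi(y)=\Phi(\xi+D_\theta y),\qquad y\in\mathbb R^d .$$

Here $\xi\in\mathbb R^k$ is a random offset, and the dimensions $k$ and $d$ are arbitrary. The other two ingredients are as follows.

- The *design matrix* $D_\theta$ has operator norm at most one for every $\theta\in\{-1,1\}^n$. Its rows are divided into groups $0,\dots,n$, and group $i$ depends only on $\theta_i$.
- The *loss* $\Phi$ does not depend on $\theta$. Its gradient is $1$-Lipschitz, and $e^{-\Phi}$ is integrable.

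Thus $e^{-\Psi}$ is the likelihood of a linear model whose error density is proportional to $e^{-\Phi}$. The loss need not be a sum over coordinates.

The underdamped Langevin dynamics with friction $\gamma\ge0$ is

$$dY_s=V_s\,ds,\qquad dV_s=-\gamma V_s\,ds-\nabla\Psi(Y_s)\,ds+\sqrt{2\gamma}\,dW_s,\qquad Y_0=0, \tag{2}$$

where $W$ is a standard Brownian motion. Write $Z_s=\xi+D_\theta Y_s$ for the residual. For every $\theta$, the process $(Z_s,V_s)$ has the same invariant law

$$\pi(dz,dv)\propto e^{-\Phi(z)-|v|^2/2}\,dz\,dv .$$

We assume a *warm start*. The law of $(\xi,V_0)$ does not depend on $\theta$, and its density $h$ with respect to $\pi$ satisfies

$$\int h^2\,d\pi\le K. \tag{3}$$

Some bound of this kind is needed, since a signal of unlimited strength would display all of $\theta$ at once. It plays the role of the unit norm of the quantum state.

At time $t$ we observe the whole vector of forces, randomized with a window $\eta\in(0,1]$:

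$$X=\nabla\Phi(Z_t)+\eta\zeta,\qquad \zeta\sim\mathcal N(0,I_k)\ \text{independent of the rest}. \tag{4}$$

For $\Phi(z)=|z|^2/2$ this is the randomized residual. We call (2)–(4) a *Langevin experiment* of duration $t$.

Suppose that $\Phi$ is convex and that $\Psi$ is $\kappa^{-1}$-strongly convex for all $\xi$ and all $\theta\in\Theta$. Replacing $Y_t$ by an exact draw from the density proportional to $e^{-\Psi}$ gives a *sampling experiment* with condition number $\kappa$. For smooth potentials with Hessian between $\kappa^{-1}I$ and $I$, the dynamics (2) with $\gamma=\kappa^{-1/2}$ converges in $\chi^2$ at a rate of order $\kappa^{-1/2}$ [11]. So $\sqrt\kappa$ is the accelerated running time of a sampling experiment. We use this fact only for interpretation.

We also define noiseless versions, for convex $\Phi$ minimized at the origin. In a *descent experiment* the Brownian term is deleted, and $(\xi,V_0)$ is a fixed vector of squared norm at most $K$. In an *optimization experiment*, moreover, $\Psi$ is $\kappa^{-1}$-strongly convex and $Y_t$ is replaced by its minimizer. The observation is still (4).

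### 2.3 Learning equivalence and nonequivalence

The deficiency of an experiment $(P_\theta)$ with respect to an experiment $(P'_\theta)$ is

$$\inf_{\mathcal T}\ \sup_{\theta\in\Theta}\|\mathcal TP_\theta-P'_\theta\|_{TV},$$

where $\mathcal T$ ranges over Markov kernels. The Le Cam distance is the larger of the two deficiencies [16]. If it is at most $\epsilon$, then every procedure for one experiment has a counterpart for the other whose risk is within $\epsilon$, for all decision losses with values in $[0,1]$.

We say that a classical experiment *has $M$ outcomes* when a decision rule with $M$ actions has been applied to $X$. The rule is arbitrary and may be randomized.

**Theorem 1.** *Fix $M\ge2$ and $\epsilon\in(0,1)$.*

*(a) Every Langevin or sampling experiment with $M$ outcomes is within Le Cam distance $\epsilon$ of an $N$-step quantum walk, where*

$$N\le C\min\{t,\sqrt{t/\gamma}\}\qquad\text{if $\Phi$ is quadratic and }\gamma\ge0, \tag{5}$$

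$$N\le C\sqrt{t/\gamma}\qquad\text{if $\Phi$ is convex and }\gamma\ge2, \tag{6}$$

$$N\le C\big(\sqrt{t/\gamma}+t/\gamma\big)\qquad\text{for every $\Phi$ and }\gamma>0, \tag{7}$$

$$N\le C\sqrt\kappa\qquad\text{for a sampling experiment.} \tag{8}$$

*The constant $C$ is bounded by a polynomial in $K$, $M$, $1/\eta$ and $1/\epsilon$, and depends on nothing else.*

*(b) Let $K\ge\exp(36M^3/\epsilon^2)$ and $\gamma\ge0$. Every quantum walk with $N\ge1$ steps and $M$ outcomes is within Le Cam distance $\epsilon$ of an $M$-outcome Langevin experiment with friction $\gamma$ and duration at most $C_0(N+\gamma N^2)$. It is also within distance $\epsilon$ of an $M$-outcome sampling experiment with $\kappa\le C_0N^2$. Both use $\Phi(z)=|z|^2/2$, and $C_0$ is an absolute constant.*

From now on $K$ is fixed and exceeds a suitable absolute constant. The symbol $\asymp$ denotes equality up to factors depending only on $K$ and $\eta$.

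Let $T_\gamma^{\rm quad}(f)$ and $T_\gamma^{\rm cvx}(f)$ be the infima of the durations of Langevin experiments with friction $\gamma$ that learn $f$, over quadratic and over convex losses respectively. Let $\kappa(f)$ be the infimum of the condition numbers of sampling experiments that learn $f$.

**Theorem 2.** *For every $n$, $\Theta$ and nonconstant $f:\Theta\to\{0,1\}$,*

$$\sqrt{\kappa(f)}\asymp Q(f),$$

$$T_\gamma^{\rm quad}(f)\asymp Q(f)+\gamma Q(f)^2\quad(\gamma\ge0),\qquad T_\gamma^{\rm cvx}(f)\asymp\gamma Q(f)^2\quad(\gamma\ge2).$$

Define $T^{\rm des}_\gamma(f)$ and $\kappa^{\rm opt}(f)$ in the same way from descent and optimization experiments.

**Theorem 3.** *For every $n$, $\Theta$ and nonconstant $f:\Theta\to\{0,1\}$,*

$$\sqrt{\kappa^{\rm opt}(f)}\asymp\mathcal A(f),\qquad T^{\rm des}_\gamma(f)\asymp\gamma\mathcal A(f)^2\quad(\gamma\ge2). \tag{9}$$

*At friction $\gamma=1/\mathcal A(f)$, a descent experiment of duration $O(\mathcal A(f))$ learns $f$.*

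*Furthermore, for every large $n$ there are a set $\Theta$ and a descent experiment with $\gamma=2$ and duration $O(1)$ whose Le Cam distance from every quantum walk with at most $n/100$ steps is at least $1/6$.*

The randomization in (4) cannot be dropped from Theorem 1. With $\eta=0$, a rapidly oscillating initial density solves the search problem in arbitrarily short time; see Appendix A8. In [22] randomization is used to remove oscillations on the quantum side. Here it is the classical side that requires it.

### 2.4 Implications of the equivalence result

**The two square roots agree.** Deciding whether one of $n$ sites is marked has $Q\asymp\sqrt n$. By Theorem 2 the best quadratic Langevin system needs time of order $\sqrt n+\gamma n$. This is the classical search time at unit friction, and Grover's time at friction $n^{-1/2}$. The same pattern holds for every $f$. The best log-concave dynamics with strong friction takes time of order $Q(f)^2$, and momentum reduces this to $Q(f)$.

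**Larger quantum speedups have a second source.** The Forrelation problem has $Q=O(1)$, whereas a classical algorithm must read $\Omega(\sqrt n/\log n)$ bits [1]. By Theorem 2, Langevin dynamics solves it in bounded time even at strong friction. Hence a quantum speedup splits into two parts. One is the passage from reading individual data to following the full gradient, which can be an exponential gain. The other is acceleration, which is exactly quadratic.

**Quantum theorems constrain classical sampling.** Every lower bound on $Q(f)$ becomes a lower bound on the condition number of all sampling experiments that learn $f$, whatever their loss or dimension. For example, parity and majority have $Q\asymp n$ [7], and so require $\kappa\asymp n^2$. A function on the full cube has a decision tree of depth $O(Q(f)^4)$ [2], and so one of depth $O(\kappa(f)^2)$.

**Sampling and optimization differ.** In the presence of noise, convex losses learn no faster than least squares when $\gamma\ge2$. Without noise they can learn in bounded time functions that require order $n$ quantum steps. Since $Q(f)$ has the order of the adversary bound with weights of both signs [18], Theorems 2 and 3 assign the general adversary bound to sampling and the positive one to optimization.

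## 3 Concluding remarks

We have shown that quantum walks and accelerated log-concave sampling are learning equivalent with matching running times, and we have determined the corresponding complexity for convex optimization. This answers the question of [22] for the model of Section 2.

The results have three limitations. First, as is usual in query complexity, only access to the data is charged. The dimension of the Langevin system may be very large, and so may the cost of the data-independent unitaries. Second, the constants depend on the warmness $K$ and on the number $M$ of outcomes. Third, for nonconvex losses, and for nonquadratic convex losses observed at weak friction before equilibrium, we have only the bound (7). At unit friction it places the learning time between the orders $Q(f)$ and $Q(f)^2$. We do not know whether (7) is sharp.

## Appendix: Proofs of Theorems 1–3

### A1. Notations, smoothing, and the proof plan

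A prime marks an object belonging to a second parameter $\theta'$, and a dot denotes a time derivative. We drop the subscript $\theta$ when it is fixed. Let $O_\theta$ act on $\mathbb R^k$ by multiplying the coordinates of group $i$ by $\theta_i$. With $B=(D_{(1,\dots,1)}-D_{(-1,\dots,-1)})/2$ we have

$$D_\theta-D_{\theta'}=(O_\theta-O_{\theta'})B,\qquad\|B\|\le1. \tag{10}$$

**Reduction to estimation.** Suppose that outcome probabilities $P_1,\dots,P_M$ have estimates with $\sum_jE|\hat P_j-P_j|\le\epsilon$. Draw an outcome from a probability vector nearest to $\hat P$ in $\ell^1$. By the triangle inequality, its law is within $\epsilon$ of $P$ in total variation. Both parts of Theorem 1 therefore reduce to estimating each outcome probability with mean absolute error $\epsilon/M$.

**Smoothing.** In part (a) we may assume that $\Phi$ is smooth and that its derivatives of each order at least two are bounded. To see this, convolve $\Phi$ with an even mollifier of radius $\delta$. This changes $\Phi$ by at most $\delta^2/2$ and $\nabla\Phi$ by at most $\delta$, uniformly, and it preserves the Lipschitz and convexity hypotheses. Keep the initial law fixed. For small $\delta$, condition (3) holds with $2K$, and the law of $X$ converges in total variation as $\delta\to0$. A quadratic $\Phi$ needs no smoothing.

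**The backward equation.** Fix an outcome, and let $g(z,v)$ be its probability given $(Z_t,V_t)=(z,v)$. By (4), $g$ has bounded derivatives of all orders, and

$$0\le g\le1,\qquad|\nabla g|\le\Lambda:=1/\eta .$$

In A3 and A4, norms and inner products of functions are those of $L^2(\pi)$, and a star denotes the adjoint in that space. The generator of $(Z,V)$ is

$$\mathcal L=Dv\cdot\nabla_z-D^{\top}\nabla\Phi\cdot\nabla_v+\gamma(\Delta_v-v\cdot\nabla_v)=\nabla_v^*D^{\top}\nabla_z-\nabla_z^*D\nabla_v-\gamma\nabla_v^*\nabla_v .$$

Put $u_s=e^{s\mathcal L}g$. The probability to be estimated is $\langle h,u_t\rangle$.

The drift has bounded derivatives, so every spatial derivative of $u_s$ is bounded on bounded time intervals. Integration by parts with a cutoff gives $\int|\nabla\Phi|^2d\pi<\infty$. These two facts justify all integrations by parts below.

For a function $u$, write $p=\nabla_zu$ and $w=\nabla_vu$. Direct calculation gives

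$$\langle u,\mathcal Lu\rangle=-\gamma\|w\|^2,\qquad\nabla_z\mathcal Lu=\mathcal Lp-\nabla^2\Phi\,Dw,\qquad\nabla_v\mathcal Lu=\mathcal Lw+D^{\top}p-\gamma w. \tag{11}$$

For two functions $u$ and $u'$, the divergence form of $\mathcal L$ and (10) give

$$\langle\mathcal Lu,u'\rangle+\langle u,\mathcal L'u'\rangle=\langle p,(O-O')Bw'\rangle-\langle Bw,(O-O')p'\rangle-2\gamma\langle w,w'\rangle. \tag{12}$$

Section A2 converts an identity of this type into a quantum walk. Sections A3 and A4 bound its number of steps. Section A5 proves the converse, and A6 and A7 treat the noiseless case.

### A2. From an inner product identity to a quantum walk

The following lemma is a form of the adversary construction for state conversion [17]. Its proof uses the catalyst argument of Belovs and Yolcu [8].

**Lemma 1.** *Let $g,h,u_\theta$ lie in a real Hilbert space, with $\|g\|\le1$ and $\|h\|^2\le K$, where $K\ge1$. Let $\rho_\theta$ lie in a second real Hilbert space. Let $a_\theta,b_\theta$ lie in a third, $\bigoplus_{i=0}^n\mathcal G_i$, on which $O_\theta$ acts by signs, with $\|a_\theta\|\le\alpha$ and $\|b_\theta\|\le\beta$. Assume that for all $\theta,\theta'\in\Theta$,*

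$$\|g\|^2-\langle u,u'\rangle-\langle\rho,\rho'\rangle=\langle b,(O-O')a'\rangle-\langle a,(O-O')b'\rangle. \tag{13}$$

*Then for $\delta\in(0,1)$, a quantum walk with at most $80K^2\delta^{-4}\alpha\beta$ steps estimates $\langle h,u_\theta\rangle$ with mean absolute error at most $\delta$.*

*Proof.* We may assume $g,h\ne0$. Put $\tau_\theta=u_\theta\oplus\rho_\theta$, and identify $g$ and $h$ with $g\oplus0$ and $h\oplus0$. By (13), $\|\tau_\theta\|=\|g\|$ and $\|\tau-\tau'\|^2\le8\alpha\beta$. If $8K\alpha\beta\le\delta^2$, a constant estimate suffices.

Otherwise rescale $a$ and $b$ reciprocally so that $\alpha=\beta$, and set

$$x_\theta=2^{-1/2}\big[(O_\theta a_\theta-b_\theta)\oplus O_\theta(O_\theta a_\theta+b_\theta)\big].$$

Then $\|x_\theta\|^2\le2\alpha\beta$. If $\theta_i'=-\theta_i$, the $i$th components satisfy

$$\langle x_i,x_i'\rangle=\theta_i\big(\langle b_i,a_i'\rangle-\langle a_i,b_i'\rangle\big).$$

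So the right side of (13) equals $\langle x,x'\rangle-\langle Ox,O'x'\rangle$. The families $g\oplus O_\theta x_\theta$ and $\tau_\theta\oplus x_\theta$ therefore have the same Gram matrix. Since $\Theta$ is finite, all the spaces can be replaced by finite-dimensional ones, and there is an orthogonal map $U$, independent of $\theta$, such that

$$U(g\oplus O_\theta x_\theta)=\tau_\theta\oplus x_\theta .$$

Take $N$ copies of the first summand, placed in $\mathcal H_0$, and one copy of the second. At step $l$, apply $O_\theta$, and then apply $U$ to the $l$th copy together with the second summand. The resulting operator $S_\theta$ maps $(g,\dots,g,x_\theta)$ to $(\tau_\theta,\dots,\tau_\theta,x_\theta)$. With $\bar g=N^{-1/2}(g,\dots,g,0)$ and $\bar h=N^{-1/2}(h,\dots,h,0)$, it follows that

$$|\langle\bar h,S_\theta\bar g\rangle-\langle h,u_\theta\rangle|\le\sqrt{2K\alpha\beta/N}.$$

This is at most $\delta/2$ for $N=\lceil8K\alpha\beta/\delta^2\rceil$.

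Now start from $2^{-1/2}(\bar g/\|g\|\oplus\bar h/\|h\|)$. Run $S_\theta$ on the first half, keep the second half idle in $\mathcal H_0$, and measure the operator that exchanges the halves. Multiplying the result by $\|g\|\|h\|$ gives a variable bounded by $\sqrt K$ with mean $\langle\bar h,S_\theta\bar g\rangle$. The average of $\lceil4K/\delta^2\rceil$ runs has standard deviation at most $\delta/2$. The total number of steps is at most $(16K\alpha\beta/\delta^2)(5K/\delta^2)$. ∎

### A3. Results (5) and (7) in Theorem 1

Integrate (12) along $u_s$ over $[0,t]$. This gives (13) with $u=u_t$ and

$$\rho=(\sqrt{2\gamma}\,w_s)_{s\le t},\qquad a=(p_s)_{s\le t},\qquad b=(Bw_s)_{s\le t},$$

regarded as square-integrable functions of $s$. The case $\theta=\theta'$ shows that

$$2\gamma\int_0^t\|w_s\|^2ds\le1. \tag{14}$$

For general $\Phi$, (11) gives $\frac{d}{ds}\|p_s\|^2\le2\|p_s\|\|w_s\|$. Hence

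$$\|p_s\|\le\Lambda+\int_0^t\|w_r\|\,dr\le\Lambda+\sqrt{t/\gamma}.$$

We can therefore take $\alpha\beta\le\sqrt{t/\gamma}\,(\Lambda+\sqrt{t/\gamma})$, and Lemma 1 proves (7).

For quadratic $\Phi$ the Hessian is a constant matrix $H$ with $0<H\le I$. By (11), the quantity $\langle p_s,H^{-1}p_s\rangle+\|w_s\|^2$ is nonincreasing, because the two terms containing $D$ cancel. By (4), $w_0=0$ and $p_0$ is $H$ times a vector of length at most $\Lambda$. So this quantity is at most $\Lambda^2$, and $\|p_s\|,\|w_s\|\le\Lambda$. Together with (14), this allows $\alpha\beta\le\Lambda^2\min\{t,\sqrt{t/\gamma}\}$, which proves (5).

### A4. Results (6) and (8) in Theorem 1

The vector $p$ includes derivatives in directions orthogonal to the range of $D$. The dynamics does not move in these directions and does not smooth them. We show that convexity nevertheless keeps $p$ bounded after an average over time.

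Let $\Phi$ be convex and $\gamma\ge2$. Put $\nabla_y=D^{\top}\nabla_z$ and $A=D^{\top}\nabla^2\Phi\,D$, so that $0\le A\le I$. For a smooth function $u$ with bounded derivatives, define

$$q=\nabla_yu,\qquad r=q-\gamma w,\qquad\mathcal E(u)=\|q\|^2+\|r\|^2,$$

$$\mathcal R(u)^2=\|\nabla_vq\|^2+\|\nabla_vr\|^2+\|r\|^2+\langle w,Aw\rangle.$$

Matrices carry the Hilbert–Schmidt norm. Twisted norms such as $\mathcal E$ are standard for kinetic equations [21, 12]. Since $0\le\nabla^2\Phi\le I$,

$$\|\nabla^2\Phi\,Dw\|\le\mathcal R(u). \tag{15}$$

**Lemma 2.** *Write $\mathcal E(\cdot,\cdot)$ for the bilinear form of $\mathcal E$. Then*

$$-2\mathcal E(u,\mathcal Lu)\ge\gamma\mathcal R(u)^2, \tag{16}$$

$$\|\mathcal Lu\|\le\sqrt2\,\mathcal R(u), \tag{17}$$

$$\mathcal R(u)\le2\|\mathcal Lu\|+\frac{2\sqrt2}{\gamma}\,\mathcal E(\mathcal Lu)^{1/2}. \tag{18}$$

*Proof.* By (11), the vectors $q$ and $r$ belonging to $\mathcal Lu$ are

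$$\tilde q=\mathcal Lq-Aw,\qquad\tilde r=\mathcal Lr-Aw-\gamma r.$$

Using $q+r=2r+\gamma w$, we obtain

$$-\mathcal E(u,\mathcal Lu)=\gamma\mathcal R(u)^2+2\langle r,Aw\rangle\ge(\gamma-1)\mathcal R(u)^2 .$$

This proves (16).

The commutators of the components of $\nabla_v$ with their adjoints form the matrix $I$. For $\nabla_y$ they form the matrix $A$. Integration by parts therefore gives

$$\|\nabla_v^*r\|^2\le\|\nabla_vr\|^2+\|r\|^2,\qquad\|\nabla_y^*w\|^2\le\|\nabla_yw\|^2+\langle w,Aw\rangle .$$

The matrices $\nabla_yw$ and $\nabla_vq$ are transposes of each other, so the two right sides add up to $\mathcal R(u)^2$. Since $\mathcal Lu=\nabla_v^*r-\nabla_y^*w$, (17) follows.

Finally, substitute $q=r+\gamma w$ and $\tilde q=\nabla_y\mathcal Lu$ to get

$$\mathcal E(u,\mathcal Lu)=\langle r,\tilde q+\tilde r\rangle+\gamma\langle\nabla_y^*w,\mathcal Lu\rangle .$$

Its absolute value is at most $\mathcal R(u)\big(\sqrt{2\mathcal E(\mathcal Lu)}+\gamma\|\mathcal Lu\|\big)$. Comparison with (16) gives (18). ∎

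**Slow variation in time.** We have $\mathcal E(g)\le\Lambda^2+(1+\gamma)^2\Lambda^2\le4\gamma^2\Lambda^2$. By (16), $\mathcal E(u_s)$ is nonincreasing and $\int_0^\infty\mathcal R(u_s)^2ds\le4\gamma\Lambda^2$. Also $\mathcal E(u)\le3\|r\|^2+2\gamma^2\|w\|^2$, so (14) gives $\int_0^\infty\mathcal E(u_s)\,ds\le13\gamma\Lambda^2$. Monotonicity and (16) now yield

$$\mathcal E(u_t)\le\frac{13\gamma\Lambda^2}{t},\qquad\int_t^\infty\mathcal R(u_s)^2ds\le\frac{13\Lambda^2}{t}. \tag{19}$$

By (17) and the Cauchy–Schwarz inequality,

$$\|u_s-u_t\|^2\le26\Lambda^2(s-t)/t\qquad(s\ge t). \tag{20}$$

**A uniform gradient bound.** Let $J_s=\int_0^su_r\,dr$ and $\bar u_s=J_s/s$. Since $\mathcal LJ_s=u_s-g$, inequality (18) gives

$$\mathcal R(J_s)\le4+8\sqrt2\,\Lambda\le16\Lambda .$$

Differentiate the equation $\dot J=\mathcal LJ+g$ in $z$:

$$\nabla_z\dot J=\mathcal L\nabla_zJ-\nabla^2\Phi\,D\nabla_vJ+\nabla_zg .$$

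The operator $\mathcal L$ is dissipative, and by (15) the last two terms have total norm at most $17\Lambda$. Hence $\|\nabla_zJ_s\|\le17\Lambda s$, that is,

$$\|\nabla_z\bar u_s\|\le17\Lambda\qquad\text{for all }s>0. \tag{21}$$

**Simulation of the average.** From $\dot J=\mathcal LJ+g$ we get

$$\frac d{ds}\big[s\langle\bar u_s,\bar u_s'\rangle\big]=\|g\|^2-\langle g-\bar u_s,g-\bar u_s'\rangle+s\big[\langle\mathcal L\bar u_s,\bar u_s'\rangle+\langle\bar u_s,\mathcal L'\bar u_s'\rangle\big].$$

Integrate over $[0,T]$, divide by $T$, and use (12). This gives (13) with $u=\bar u_T$ and

$$\rho=\Big(\frac{g-\bar u_s}{\sqrt T},\ \sqrt{\frac{2\gamma s}{T}}\,\nabla_v\bar u_s\Big)_{s\le T},\quad a=\Big(\sqrt{\frac sT}\,\nabla_z\bar u_s\Big)_{s\le T},\quad b=\Big(\sqrt{\frac sT}\,B\nabla_v\bar u_s\Big)_{s\le T}.$$

The case $\theta=\theta'$ gives $\|b\|^2\le1/(2\gamma)$, and (21) gives $\|a\|\le17\Lambda\sqrt T$. By Lemma 1, $\langle h,\bar u_T\rangle$ can be estimated to any fixed accuracy in $O(\sqrt{T/\gamma})$ steps.

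To recover time $t$, let $\delta=\epsilon/(2M)$ and $c=\delta^2/(26K\Lambda^2)$. The average of $u_s$ over $[t,(1+c)t]$ equals

$$\frac{(1+c)\bar u_{(1+c)t}-\bar u_t}{c}.$$

By (20), its inner product with $h$ is within $\delta$ of $\langle h,u_t\rangle$. It is thus enough to estimate $\langle h,\bar u_t\rangle$ and $\langle h,\bar u_{(1+c)t}\rangle$ with error $c\delta/3$ each. This proves (6).

**The sampling experiment.** Let $\Pi$ be conditional expectation under $\pi$ given the coset $z+\operatorname{range}D$. The outcome probability in the sampling experiment is $\langle h,\Pi g\rangle$. The dynamics preserves both $\pi$ and the coset, so $\Pi u_t=\Pi g$.

Take $\gamma=2$, so that $w=(q-r)/2$. On each coset we apply the Poincaré inequality for strongly log-concave measures, which has constant $\kappa$ in $y$ and constant $1$ in $v$. With (19) and $\kappa\ge1$, this gives

$$\|u_t-\Pi g\|^2\le\kappa\|q\|^2+\|w\|^2\le\tfrac32\kappa\,\mathcal E(u_t)\le39\kappa\Lambda^2/t .$$

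So a Langevin experiment of duration $C\kappa$ is within $\epsilon/2$ of the sampling experiment, and (8) follows from (6). Every constant above is polynomial in $K$, $M$, $1/\eta$ and $1/\epsilon$. This completes the proof of Theorem 1(a).

### A5. Theorem 1(b) and Theorem 2

We use a cyclic clock of Feynman–Kitaev type, as in [14, 6]. Regard $\mathcal H$ as a real space. Let $S_\theta$ be the operator of the $N$-step walk and $\Pi_j$ the projection for outcome $j$, so that $P_j=|\Pi_jS_\theta\psi_0|^2$. The reflection

$$\Omega=S_\theta^{\top}(I-2\Pi_j)S_\theta$$

is a product $T_\ell\cdots T_1$ of $\ell=4N+1$ orthogonal maps. Each of them is either $O_\theta$ or independent of $\theta$. Put $L=8\ell$, $T_c=I$ for $\ell<c\le L$, and $\mu=1/(16L^2)$.

**The system.** Let $y=(y_1,\dots,y_L)\in\mathcal H^L$, with $y_0=y_L$, and define

$$D_\theta y=\Big(\big(\tfrac13(y_c-T_cy_{c-1})\big)_{c=1}^L,\ \sqrt\mu\,y\Big).$$

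Each row depends on at most one bit, and $\mu I\le D^{\top}D\le I$. Let $m$ be the unit vector that equals $\psi_0/\sqrt{7\ell}$ in the blocks $\ell<c\le L$ of the first part and vanishes elsewhere.

Take $\Phi(z)=|z|^2/2$ and the initial law $\mathcal N((Rm,0),I)$. Then $(Z_s,V_s)$ has law $\mathcal N(R(z_s,v_s),I)$, where

$$\dot z=Dv,\qquad\dot v=-D^{\top}z-\gamma v,\qquad(z_0,v_0)=(m,0).$$

In the sampling experiment the residual has law $\mathcal N(Rz_\infty,I)$, where $z_\infty$ denotes the projection of $m$ on $\ker D^{\top}$. Put $F(s)=\langle m,z_s\rangle$ for $0\le s\le\infty$. Since $|z_s|^2+|v_s|^2$ is nonincreasing, $|F|\le1$.

**Reduction to two scalar cycles.** For $1\le c<\ell$, change coordinates in every block with index $c$ by the orthogonal map $T_c\cdots T_1$. This leaves $m$ unchanged. It replaces $T_\ell$ by $\Omega$, and all other $T_c$ by $I$.

The projection of $\psi_0$ on the $-1$ eigenspace of $\Omega$ has squared length $P_j$. Hence

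$$F(s)=(1-P_j)F_+(s)+P_jF_-(s), \tag{22}$$

where $F_\pm$ belongs to the scalar system with $T_\ell=\pm1$ and all other $T_c=1$. These two functions depend on neither $\theta$ nor $j$.

For the sign $+$, the unit vector that is constant on the first part and zero on the second lies in $\ker D^{\top}$. Its squared inner product with $m$ is $7/8$. This component of $z_s$ is conserved, so $F_+(s)\ge7/8-1/8=3/4$ for all $s\le\infty$.

For the sign $-$, let $y_c$ increase linearly from $-\frac32\sqrt{7\ell}$ at $c=\ell$ to $\frac32\sqrt{7\ell}$ at $c=L$, and keep the latter value for $c<\ell$. Then $Dy-m=(0,\sqrt\mu\,y)$ and $|y|^2\le2L^2$. In particular, $F_-(\infty)\le1/8$.

For finite times, choose $\lambda>0$ with $\lambda(\lambda+\gamma)=\mu$. Taking Laplace transforms in the equations for $(z,v)$ gives

$$\int_0^\infty\lambda e^{-\lambda s}F_-(s)\,ds=\langle m,\mu(\mu+DD^{\top})^{-1}m\rangle=\min_x\{|m-Dx|^2+\mu|x|^2\}\le\frac14 ,$$

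where the last step takes $x=y$. If $F_-$ exceeded $1/2$ throughout $[0,2/\lambda]$, the integral would be at least $(1-e^{-2})/2-e^{-2}>1/4$. So $F_-(t)\le1/2$ at some time

$$t\le2/\lambda=2(\lambda+\gamma)/\mu\le8L+32\gamma L^2 .$$

**Estimation.** At this time $t$, and also at $t=\infty$, we have $F_+(t)-F_-(t)\ge1/4$. By (22),

$$\hat P_j=\frac{F_+(t)-\langle m,X\rangle/R}{F_+(t)-F_-(t)}$$

is unbiased for $P_j$, with standard deviation at most $4\sqrt2/R$.

Take the direct sum of the $M$ systems, with $R=6M/\epsilon$. Then $\sum_jE|\hat P_j-P_j|\le\epsilon$ and $\int h^2d\pi=e^{MR^2}\le K$. Since $L\le40N$ and $\kappa=16L^2$, Theorem 1(b) follows.

**Proof of Theorem 2.** Apply Theorem 1 with $M=2$ and $\epsilon=1/12$. Part (a) turns a classical experiment that learns $f$ into a walk with success probability at least $7/12$. A bounded number of repetitions raises this to $2/3$. Thus (5), (6) and (8) give the lower bounds. For the upper bounds, repeat an optimal walk until its success probability is at least $3/4$, and apply part (b). ∎

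### A6. Upper bounds and nonequivalence in Theorem 3

In the noiseless case write $G_s=\nabla\Phi(Z_s)$. We use the standard inequality for a convex function with $1$-Lipschitz gradient,

$$\tfrac12|\nabla\Phi(z)-\nabla\Phi(\tilde z)|^2\le\Phi(z)-\Phi(\tilde z)-\langle\nabla\Phi(\tilde z),z-\tilde z\rangle. \tag{23}$$

**Convergence to the minimizer.** Suppose that $\Psi$ is $\kappa^{-1}$-strongly convex and $V_0=0$. Mark values at the minimizer by a subscript $*$. The energy $E_s=\Psi(Y_s)-\Psi_*+|V_s|^2/2$ is nonincreasing. The nonnegative function

$$\Psi(Y_s)-\Psi_*+\tfrac14|V_s|^2+\tfrac14|V_s+\gamma(Y_s-Y_*)|^2$$

has derivative

$$-\frac\gamma2\big(|V_s|^2+\langle\nabla\Psi(Y_s),Y_s-Y_*\rangle\big)\le-\frac\gamma2E_s .$$

Its initial value is at most $|\xi|^2(1/2+\gamma^2\kappa/4)$, because $\Psi(0)-\Psi_*\le|\xi|^2/2$ and $|Y_*|^2\le\kappa|\xi|^2$. Since $D^{\top}G_*=0$, (23) gives

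$$|G_t-G_*|^2\le2E_t\le|\xi|^2\,\frac{2/\gamma+\gamma\kappa}{t}. \tag{24}$$

**A convex loss from adversary weights.** Take weights satisfying (1) with $\mathcal A=\mathcal A(f)$. Give $\mathbb R^{2n+1}$ an orthonormal basis $e_0,e_{i,\pm1}$, and define

$$D_\theta y=\sum_iy_ie_{i,\theta_i},\qquad\xi=16e_0 .$$

The matrix $D_\theta$ is an isometry, and each row depends on at most one bit. Let $\mathcal C$ be the convex cone generated by the vectors

$$e_0+\mathcal A\sum_i\alpha_{\theta,i}e_{i,\theta_i},\qquad f(\theta)=1 .$$

With $\kappa=8\mathcal A^2$, set

$$\Phi(z)=\frac{1-\kappa^{-1}}2\operatorname{dist}(z,\mathcal C)^2+\frac{|z|^2}{2\kappa}.$$

This loss is $\kappa^{-1}$-strongly convex, has $1$-Lipschitz gradient, and is positively homogeneous of degree two. Euler's identity and $D^{\top}G_*=0$ give

$$2\Psi_*=\langle G_*,Z_*\rangle=16\langle G_*,e_0\rangle .$$

If $f(\theta)=1$, the choice $y_i=16\mathcal A\alpha_{\theta,i}$ puts the residual in $\mathcal C$. Therefore $2\Psi_*\le256(1+\mathcal A^2)/\kappa\le64$, and $\langle G_*,e_0\rangle\le4$.

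If $f(\theta)=0$, consider $\nu=e_0-\sum_i\alpha_{\theta,i}e_{i,-\theta_i}$. By (1), its inner product with every vector of $\mathcal C$ is nonpositive. Its inner product with every residual $\xi+D_\theta y$ is $16$, and $|\nu|^2\le2$. Every residual thus has squared distance at least $128$ from $\mathcal C$, and hence also from the origin. Therefore $2\Psi_*\ge128$, and $\langle G_*,e_0\rangle\ge8$.

Comparing $\langle X,e_0\rangle$ with $6$ now learns $f$ whenever the observed force is within distance $1$ of $G_*$, since $\eta\le1$. Hence $\kappa^{\rm opt}(f)\le8\mathcal A^2$. By (24), a descent experiment of duration $256(2/\gamma+8\gamma\mathcal A^2)$ also learns $f$. This proves the upper bounds in (9) and the assertion for $\gamma=1/\mathcal A$.

**Nonequivalence.** We use the property testing barrier for the positive adversary bound [15]. By the Gilbert–Varshamov bound, there is a set $\Theta$ with $|\Theta|\ge2^{0.18n}$ whose elements have pairwise Hamming distance at least $n/4$. The weights $\alpha_{\theta,i}=n^{-1/2}$ give $\mathcal A(f)\le4$ for every nonconstant $f$ on $\Theta$. So every such $f$ is learned by a descent experiment with $\gamma=2$ and bounded duration.

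The multilinear polynomials of degree at most $n/50$ form a space of dimension at most $2^{0.15n}$. Some nonzero real function $\varphi$ on $\Theta$ is therefore orthogonal to all of them. Let $f=\mathbf 1\{\varphi>0\}$, which is nonconstant because $\sum_\theta\varphi(\theta)=0$.

Suppose that a walk with $N\le n/100$ steps were at Le Cam distance less than $1/6$ from the descent experiment for $f$. Then it could return $f(\theta)$ with probability greater than $1/2$ for every $\theta$. The probability $P(\theta)$ that it returns $1$ is a polynomial of degree at most $2N$ [7]. But $\sum_\theta\varphi(\theta)(P(\theta)-1/2)>0$, which contradicts the choice of $\varphi$.

### A7. Lower bounds in Theorem 3

Let $\gamma\ge2$, and suppose that a descent experiment of duration $t$ learns $f$. The total variation distance between $\mathcal N(G,\eta^2I)$ and $\mathcal N(G',\eta^2I)$ is at most $|G-G'|/(\sqrt{2\pi}\,\eta)$. So $|G_t-G_t'|\ge3\eta/4$ whenever $f(\theta)\ne f(\theta')$. We use only the weaker statement

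$$|G_t-G'_t|\ge\eta/2\qquad\text{whenever }f(\theta)\ne f(\theta'). \tag{25}$$

Put $\varrho=\sqrt{t/\gamma}$. The energy $\Phi(Z_s)-\Phi(0)+|V_s|^2/2$ starts at a value at most $K/2$ and decreases at rate $\gamma|V_s|^2$. With (23), this gives

$$|G_s|^2\le K,\qquad\int_0^\infty|V_s|^2ds\le\frac K{2\gamma},\qquad|Y_s|^2\le K\varrho^2\quad(s\le t). \tag{26}$$

In particular, (25) forces $\varrho\ge\eta/(4\sqrt K)$.

**The force varies slowly.** Adding (23) to the same inequality with its arguments exchanged gives

$$|\nabla\Phi(z)-\nabla\Phi(\tilde z)|^2\le\langle\nabla\Phi(z)-\nabla\Phi(\tilde z),z-\tilde z\rangle. \tag{27}$$

Hence $|\dot G|^2\le\langle\dot G,DV\rangle$ almost everywhere. Put $q=-D^{\top}G$, $r=\dot V=q-\gamma V$, and $\mathcal E=|q|^2+|r|^2$. Then

$$\dot{\mathcal E}=-4\langle Dr,\dot G\rangle-2\gamma\langle DV,\dot G\rangle-2\gamma|r|^2\le-\gamma\big(|\dot G|^2+|r|^2\big).$$

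We also have $\mathcal E_0\le4\gamma^2K$ and $\mathcal E\le3|r|^2+2\gamma^2|V|^2$. As in (19), it follows that $\int_0^\infty\mathcal E\le13\gamma K$ and $\int_s^\infty|\dot G|^2\le13K/s$. Thus

$$|G_t-G_s|^2\le13K(t-s)/s\qquad(0<s\le t).$$

Fix a pair with $f(\theta)\ne f(\theta')$, and let $c=\eta^2/(1664K)$. By (25) and the last display, $|G_s-G_s'|\ge\eta/4$ on $[(1-c)t,t]$. Therefore

$$\frac1t\int_0^t|G_s-G'_s|^2ds\ge c_1:=c\eta^2/16. \tag{28}$$

**Comparison of two trajectories.** Let $S=\{i:\theta_i\ne\theta_i'\}$. Subscripts $i$, $S$ and $S^c$ now denote restriction to the corresponding row groups, and the time index is omitted. Put

$$\sigma=Y-Y',\qquad e=D^{\top}G-D'^{\top}G',$$

so that $\ddot\sigma=-\gamma\dot\sigma-e$. The nonnegative function $|\sigma|^2+|\sigma+2\dot\sigma/\gamma|^2$ vanishes at time zero. Its derivative is

$$-\frac4\gamma\Big(|\dot\sigma|^2+\frac2\gamma\langle\dot\sigma,e\rangle+\langle\sigma,e\rangle\Big)\le-\frac4\gamma\Big(\langle\sigma,e\rangle-\frac{|e|^2}4\Big).$$

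Consequently,

$$\int_0^t\Big(\langle\sigma,e\rangle-\frac{|e|^2}4\Big)ds\le0. \tag{29}$$

Since $Z-Z'=DY-D'Y'$, (27) and (10) give

$$\begin{aligned}|G-G'|^2&\le\langle\sigma,e\rangle+\langle G,(D-D')Y'\rangle-\langle G',(D-D')Y\rangle\\&\le\langle\sigma,e\rangle+2\sum_{i\in S}\big(|G_i||(BY')_i|+|G'_i||(BY)_i|\big).\end{aligned}$$

The matrices $D$ and $D'$ agree on the rows in $S^c$, so $e=D^{\top}(G-G'_{S^c})-D'^{\top}G'_S$. Therefore

$$|e|^2\le2|G-G'_{S^c}|^2+2|G'_S|^2=2|G-G'|^2+4\langle G_S,G'_S\rangle .$$

Substituting these two estimates in (29), we obtain

$$\frac12\int_0^t|G-G'|^2ds\le\sum_{i\in S}\int_0^t\big(2|G_i||(BY')_i|+2|G_i'||(BY)_i|+|G_i||G_i'|\big)ds. \tag{30}$$

**The adversary weights.** Define

$$\alpha_{\theta,i}^2=\frac1{2Kt}\int_0^t\big(|G_i|^2+\varrho^{-2}|(BY)_i|^2\big)ds .$$

By (26), $\sum_i\alpha_{\theta,i}^2\le1$. By (28), (30) and the Cauchy–Schwarz inequality,

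$$\frac{c_1}2\le2K(4\varrho+1)\sum_{i\in S}\alpha_{\theta,i}\alpha_{\theta',i}.$$

So $\mathcal A(f)\le4K(4\varrho+1)/c_1$. Since $\varrho\ge\eta/(4\sqrt K)$, we conclude that $\mathcal A(f)\le C\sqrt{t/\gamma}$, where $C$ depends only on $K$ and $\eta$. This is the lower bound on $T^{\rm des}_\gamma(f)$.

Finally, if an optimization experiment with condition number $\kappa$ learns $f$, then $|G_*-G_*'|\ge3\eta/4$ whenever $f(\theta)\ne f(\theta')$. Run the descent dynamics with $V_0=0$, $\gamma=2$ and $t=192K\kappa/\eta^2$. By (24), $|G_t-G_*|\le\eta/8$, so (25) holds. The preceding argument gives $\mathcal A(f)=O(\sqrt\kappa)$. This completes the proof of Theorem 3. ∎

### A8. The need for randomization

Let $\eta=0$, $\Phi(z)=|z|^2/2$ and $D_\theta=\operatorname{diag}((1-\theta_i)/2)$, with any friction. Start from $\pi$ conditioned on the event that the fractional part of $\omega\sum_iz_i$ lies in $[0,1/4]$. For large $\omega$, condition (3) holds with $K=5$.

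If every $\theta_i$ equals $1$, the residual does not move, and the event still holds at time $t$. Otherwise, for small $t>0$, the sum $\sum_iZ_{t,i}$ depends nontrivially on $V_0$. The Gaussian pair $(\sum_iZ_{0,i},\sum_iZ_{t,i})$ then has a density under the stationary law. By the Riemann–Lebesgue lemma, the fractional parts of its two coordinates multiplied by $\omega$ become independent and uniform as $\omega\to\infty$. So the event holds at time $t$ with conditional probability tending to $1/4$.

This experiment learns whether some site is marked in an arbitrarily short time, whereas a quantum walk needs order $\sqrt n$ steps.
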